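# An Irreducible Variance Correction: Efficient Imputation in Large Gaussian Factor Models with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the efficiency bound for imputing an entry of a large panel in which every pair of units is observed together in a positive fraction of periods. The missing pattern can depend on the loadings. We assume a fixed number $r$ of strong factors, bounded loadings, i.i.d. Gaussian factors and errors, and $\sqrt T/N\to0$. Under a spectral condition on the design, the local minimax variance is the oracle variance plus an explicit correction, and a one-step estimator attains it. The condition allows designs in which low rank alone does not determine the missing entry, and it cannot be dropped. For every $r\ge2$ we construct a design in which the correction stays positive however small the noise and however large the cross-section. In that design the first-order variance of the estimator of Xiong and Pelger (2023) is at most $(r+1)/(r-1)$ times the bound.

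## 1 Introduction

Factor models are a standard tool for filling in large panels. In causal applications the imputed value is a counterfactual outcome, and its variance determines which treatment effects can be detected. It therefore matters how much of this variance comes from the estimator and how much from the missing pattern.

Xiong and Pelger (2023), henceforth XP, apply principal component analysis to a covariance matrix whose entries are estimated from the periods in which both units are observed. Their all-purpose estimator needs only pairwise overlap between units. Its asymptotic variance contains a correction term that comes from the sample second moments of the factors and remains when the errors are zero. XP regard such a term as unavoidable for estimators that use all observations. Under uniformly random missingness and under staggered adoption, however, other estimators reach the *oracle variance*. This is the variance obtained when each loading is estimated with known factors and each factor with known loadings. These results leave open whether the correction can always be removed.

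This paper shows that it cannot, and determines how much of it must remain. Consider a fixed number of strong factors, bounded loadings, i.i.d. Gaussian factors and errors, and $\sqrt T/N\to0$. Under a spectral condition, the local minimax variance is
$$\text{oracle variance}+\kappa/T,$$
where $\kappa$ is the value of an explicit quadratic program. The condition holds for every design if $N=o(T)$. It also holds with probability tending to one when units and periods are sampled from fixed populations with overlap and $\log N=o(T)$.

The correction vanishes asymptotically with one factor and under staggered adoption. It can be positive when the loadings form groups and different groups are missing at different times. For each $r\ge2$ we give such a design in which at least $9/14$ of XP's correction is irreducible. This share tends to one as $r$ grows. Thus no estimator improves on XP's variance by a fixed factor across all designs and ranks.

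The main difficulty is that the information about the loadings has two scales. Cross-sectional residuals identify most directions. A few directions may be identified only by the stability of the factor covariance over time, which carries $N$ times less information. In these directions the error of a preliminary estimate can look like residual information. We control it by inflating the error variance in the one-step update.

Our work relates to the literatures on large factor models and on matrix completion. Bai (2003) gives the theory for complete panels. Jin, Miao and Su (2021) study the EM algorithm under random missingness. Bai and Ng (2021) and Cahan, Bai and Ng (2023) use fully observed blocks, and Su and Wang (2025) analyze least squares under a wide range of patterns. The closest optimality results are those of Chen, Fan, Ma and Yan (2019) for uniform sampling and Yan and Wainwright (2024) for staggered adoption. Both attain an oracle lower bound, in which the other loadings and factors are revealed. Bordino, Berrett and Klopp (2026) give local minimax bounds for multilayer staggered panels. To our knowledge, ours is the first attainable bound under pairwise overlap that can exceed the oracle variance.

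Several ingredients come from earlier work. The matrix $L$ below is the aggregated projection matrix of Lei and Ross (2026), with units and periods interchanged. They give conditions under which its null space has dimension $r$, whereas we allow it to be larger. Bańbura and Modugno (2014) and Vinci (2024) study the Gaussian likelihood with missing entries, and Vinci develops identification from overlapping covariance blocks and fixed-dimensional asymptotics. One-step estimation is due to Le Cam, and the use of a small pilot sample follows Bickel (1982).

Section 2 introduces the model, the estimator and the main example. Section 3 states the assumptions and Section 4 the asymptotic results. Section 5 compares XP's estimator with the bound, and Section 6 shows that the spectral condition is needed. The Appendix contains all proofs.

## 2 Model and Estimation

### 2.1 Model

The panel follows
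$$Y_t=\Lambda F_t+e_t,\qquad t=1,\dots,T,$$
where $\Lambda\in\mathbb R^{N\times r}$ has rows $\Lambda_i^\top$ and $r$ is known. We observe $Y_{it}$ if $W_{it}=1$, and write $D_t=\mathrm{diag}(W_{1t},\dots,W_{Nt})$. We call $(W,\Lambda)$ the *design* and treat it as nonrandom. This amounts to conditioning on a design that is independent of the factors and errors. The factor covariance is absorbed into the unknown $\Lambda$.

Fix a unit $j$ and a period $s$. We condition on $F_s=f$ and treat $f$ as unknown. The target is the common component $C=\Lambda_j^\top f$. Define
$$\Sigma_{\Lambda,t}=\frac{\Lambda^\top D_t\Lambda}{N},\qquad B_t=(\Lambda^\top D_t\Lambda)^{-1}\Lambda^\top D_t,\qquad M_t=D_t-D_t\Lambda B_t .$$
The matrices $B_t$ and $M_t$ give the coefficients and residuals of the cross-sectional regression in period $t$. With known loadings one would impute $C^o=\Lambda_j^\top B_sY_s$, with error variance
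$$V_F=\frac{\sigma^2}{N}\Lambda_j^\top\Sigma_{\Lambda,s}^{-1}\Lambda_j ,$$
where $\sigma^2=\mathrm{Var}(e_{it})$. This term typically dominates if $N=o(T)$. We therefore also study the distance of an estimator from $C^o$, which isolates the cost of not knowing the loadings.

### 2.2 Missing Observations

Let $q_{il}=T^{-1}\sum_tW_{it}W_{lt}$ and $q_i=q_{ii}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathrm{sym}(A)=(A+A^\top)/2$, and $\iota_j$ for the $j$-th unit vector. Set $L=T^{-1}\sum_tM_t$. For a change $X\in\mathbb R^{N\times r}$ in the loadings, define
$$L[X]=\frac1T\sum_t\|M_tX\|^2,\qquad J[X]=\frac2T\sum_t\|\mathrm{sym}(B_tX)\|^2 .$$
The first form measures the change in the residuals. The second measures the change in the second moments of the fitted factors. For $0\le\tau\le1$ let
$$\sigma_\tau^2=\sigma^2+N\tau,\qquad \mathcal I_\tau[X]=L[X]/\sigma_\tau^2+J[X].$$
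To first order, $\mathcal I_0$ is the Gaussian Fisher information per period.

The first-order effect of $X$ on the imputed value is $a^\top Xf$, where
$$a=\iota_j-B_s^\top\Lambda_j=\frac{L\iota_j}{q_j}+g,\qquad g=\Big(\frac1{Tq_j}\sum_tW_{jt}B_t-B_s\Big)^{\!\top}\Lambda_j. \tag{1}$$
The second equality follows from $M_t\iota_j=W_{jt}(\iota_j-B_t^\top\Lambda_j)$. The vector $g$ compares period $s$ with the periods in which unit $j$ is observed. Define
$$\kappa_\tau=\max_X\{2g^\top Xf-\mathcal I_\tau[X]\},\qquad \kappa=\kappa_0, \tag{2}$$
and let $H_\tau$ be the maximizer for which $\Lambda^\top H_\tau$ is symmetric. Lemma 1 shows that it exists and is unique. Our bound is
$$V^*=V_F+\frac vT,\qquad v=\frac{\sigma^2\|f\|^2}{q_j}+\kappa. \tag{3}$$
Setting $\kappa=0$ gives the oracle variance.

### 2.3 Estimator

The estimator has two tuning parameters, $\pi$ and $\tau$, and three steps.

First, assign each period $t\ne s$ independently to a pilot set $\mathcal T_0$ with probability $\pi$, and otherwise to $\mathcal T_1$. Compute a subsampled version of XP's covariance matrix,
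$$\tilde\Sigma_{il}=\frac1{\pi Tq_{il}}\sum_{t\in\mathcal T_0}W_{it}W_{lt}Y_{it}Y_{lt}.$$
The columns of $\tilde\Lambda$ are its $r$ leading eigenvectors, multiplied by the square roots of their eigenvalues. Form $\tilde B_t$ and $\tilde M_t$ from $\tilde\Lambda$, and set
$$\tilde F_t=\tilde B_tY_t,\qquad\tilde e_t=\tilde M_tY_t,\qquad\tilde\sigma^2=\frac{\sum_{t\in\mathcal T_0}\|\tilde e_t\|^2}{\sum_{t\in\mathcal T_0}\mathrm{tr}\,D_t}.$$

Second, compute $\tilde q_j$, $\tilde g$, $\tilde{\mathcal I}_\tau$ and the maximizer $\tilde H$ in (2) from $(\tilde\Lambda,\tilde F_s,\tilde\sigma^2)$. Here all sums over periods are restricted to $\mathcal T_1$ and still divided by $T$. This step solves one linear system.

Third, update the pilot imputation:
$$\hat C=\tilde\Lambda_j^\top\tilde F_s+\frac1T\sum_{t\in\mathcal T_1}\hat\psi_t,\qquad 
\hat\psi_t=\frac{\tilde e_{jt}\tilde F_t^\top\tilde F_s}{\tilde q_j}+\frac{\tilde e_t^\top\tilde H\tilde F_t}{\tilde\sigma^2+N\tau}+\Big(\tilde F_t^\top\tilde B_t\tilde H\tilde F_t-\mathrm{tr}\,\tilde B_t\tilde H\Big). \tag{4}$$
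The variance estimator is
$$\hat V=\tilde\sigma^2\|\tilde B_s^\top\tilde\Lambda_j\|^2+T^{-2}\sum_{t\in\mathcal T_1}\hat\psi_t^2.$$
If a step is undefined we set $\hat C=0$. Under our assumptions this has probability tending to zero.

### 2.4 Illustration

Let $r\ge2$, and let $\lambda_0,\dots,\lambda_r\in\mathbb R^r$ be unit vectors with $\lambda_k^\top\lambda_m=-1/r$ for $k\ne m$. They satisfy $\sum_k\lambda_k=0$ and $\sum_k\lambda_k\lambda_k^\top=\frac{r+1}rI_r$.

Divide the units into $r+1$ equal groups and give group $k$ the loading $\lambda_k$. Divide the periods into $r+1$ equal blocks. In block $m$, group $m$ is missing and all other groups are observed. The target lies in group $0$ and block $0$. We call this the *simplex design*. For $r=2$ the pattern is:

| | Block 0 | Block 1 | Block 2 |
|---|---|---|---|
| Group 0 | missing | observed | observed |
| Group 1 | observed | missing | observed |
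| Group 2 | observed | observed | missing |

Now add the same small vector $b$ to all loadings. In block $m$, every observed group $k$ satisfies
$$(\lambda_k+b)^\top F_t=\lambda_k^\top(I_r-r\lambda_mb^\top)F_t .$$
The original loadings therefore reproduce every observed common component after a block-specific change of the factors. The two representations differ on the missing entries by $(r+1)b^\top F_t$.

If the factors were unrestricted parameters, these entries would not be identified. With i.i.d. factors, $b$ is identified because the transformed factors have different covariances in different blocks. These covariances are estimated at rate $\sqrt T$, and neither more units nor less noise improves that rate. This is the source of $\kappa$.

## 3 Assumptions

All limits are taken as $N,T\to\infty$ with $\sqrt T/N\to0$, while $r$ and $\sigma^2>0$ stay fixed. The design, the target and $f$ may vary along the sequence, with $\|f\|$ bounded away from zero and infinity.

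**Assumption 1 (Observational Pattern).** There are positive constants $q,c,K$ such that $q_{il}\ge q$, $\|\Lambda_i\|\le K$ and $\Sigma_{\Lambda,t}\succeq cI_r$ for all $i,l,t$.

**Assumption 2 (Factor Model).** The $F_t$, $t\ne s$, are i.i.d. with mean zero and covariance $I_r$. The $e_{it}$ are i.i.d. with mean zero and variance $\sigma^2$, and independent of the factors. Both distributions are fixed and have finite fourth moments.

These assumptions correspond to XP's simplified model with bounded loadings. We speak of the *Gaussian model* when both distributions are normal.

**Assumption 3 (Spectral Condition).** With $\mu$ ranging over the nonzero eigenvalues of $L$,
$$\gamma:=\max_\mu\ \min\Big\{N\mu,\ \frac1{T\mu}\Big\}\to0 .$$

Assumption 3 excludes only eigenvalues that are both at least of order $1/N$ and at most of order $1/T$. It allows the null space of $L$ to be larger than the column space $\mathrm{col}(\Lambda)$. If $\rho$ denotes the smallest nonzero eigenvalue of $L$, then $\gamma\le1/(T\rho)$.

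**Proposition 1.**

1. *Under Assumption 1, Assumption 3 holds if $N=o(T)$.*
2. *Under Assumption 1, suppose that $r=1$ or that at least $qT$ periods are fully observed. Then $\ker L=\mathrm{col}(\Lambda)$ and $\rho\ge q$.*
3. *Let unit types $U_i$ and period types $Z_t$ be independent i.i.d. sequences with fixed distributions. Let $\Lambda_i=\lambda(U_i)$ for a fixed bounded function $\lambda$. Given the types, let the $W_{it}$ be independent with $P(W_{it}=1)=p(U_i,Z_t)$ for a fixed function $p$. Suppose that $\log N=o(T)$ and*
$$\inf_{u,u'}E[p(u,Z)p(u',Z)]>0,\qquad\inf_z\lambda_{\min}E[p(U,z)\lambda(U)\lambda(U)^\top]>0 .$$
*Then, with probability tending to one, Assumption 1 holds and $\rho$ exceeds a positive constant. If in addition $P(\lambda(U)^\top b=0)=0$ for all $b\ne0$, then $\ker L=\mathrm{col}(\Lambda)$ with probability tending to one.*

Part 2 covers simultaneous and staggered adoption. Part 3 allows selection on the loadings, discrete loadings, and observation probabilities equal to zero. For random designs, the results below apply conditionally on the design.

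## 4 Asymptotic Results

### 4.1 Lower Bound

Let $\delta_{NT}=\min(N,T)$ and
$$\mathcal N_h=\Big\{(\Lambda',f'):\ \max_i\|\Lambda_i'-\Lambda_i\|\le h/\sqrt T,\ \ \|f'-f\|\le h/\sqrt{\delta_{NT}}\Big\}.$$
Let the loss $\ell(x)$ be any bounded, continuous, nonnegative and nondecreasing function of $|x|$, and let $\xi\sim\mathcal N(0,1)$. For a possibly randomized estimator $\check C$ define
$$\mathcal R_h(\check C,V)=\sup_{(\Lambda',f')\in\mathcal N_h}E_{\Lambda',f'}\ \ell\Big(\frac{\check C-C}{\sqrt V}\Big),$$
where the target is evaluated at $(\Lambda',f')$.

**Theorem 1.** *In the Gaussian model under Assumptions 1 and 3, every estimator and every sequence $h\to\infty$ satisfy*
$$\liminf\mathcal R_h(\check C,V^*)\ge E\ell(\xi).$$
*The same holds with $(C,V^*)$ replaced by $(C^o,v/T)$. Both statements hold even if $\sigma^2$ is known.*

The bound also applies to any larger model that contains the Gaussian one, such as an approximate factor model with dependent errors.

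### 4.2 Asymptotic Normality and Efficiency

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\pi\to0$, $\tau\le1$ and $\pi^2T\tau\to\infty$.*

1. *We have $(\hat C-C)/\sqrt{\hat V}\xrightarrow{d}\mathcal N(0,1)$, and*
$$\hat C-C^o=\frac1T\sum_{t\ne s}\psi_t+o_P(T^{-1/2}),$$
*where*
$$\psi_t=\frac{W_{jt}e_{jt}F_t^\top f}{q_j}+\frac{e_t^\top M_tH_\tau F_t}{\sigma_\tau^2}+\Big(F_t^\top B_tH_\tau F_t-\mathrm{tr}\,B_tH_\tau\Big).$$
2. *Suppose also that the model is Gaussian and $T\tau\gamma\to0$. Then $\mathcal R_h(\hat C,V^*)\to E\ell(\xi)$ whenever $h^2=o(\min(N,T\tau))$. The same holds with $(C,V^*)$ replaced by $(C^o,v/T)$.*
3. *If $T\tau\gamma\to0$ and $\kappa\to0$, then $\hat C$ has the oracle asymptotic variance, whether or not the model is Gaussian.*

The confidence intervals implied by part 1 need neither normality nor Assumption 3.

Under Assumption 3, tuning sequences for part 2 always exist, for example $\tau=\gamma^{-1/2}/T$ and $\pi=\gamma^{1/8}$. The lower bound is then attained on neighborhoods with $h\to\infty$, and in this sense $V^*$ is the *local minimax variance*. The choice $\tau=(\log T)/T$ and $\pi=(\log T)^{-1/4}$ does not depend on the design. It is efficient whenever $\gamma\log T\to0$, which includes parts 2 and 3 of Proposition 1.

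The next result describes when the correction is present. Let $\Pi$ be the orthogonal projection onto $\ker L$.

**Corollary 1.** *Suppose Assumption 1 holds and $\rho\,\delta_{NT}\to\infty$. Then Assumption 3 holds and $\kappa=\bar\kappa+o(1)$, where*
$$\bar\kappa=\max_{X:\,LX=0}\{2a^\top Xf-J[X]\}\asymp N\|\Pi a\|^2$$
*does not depend on $\sigma^2$. In particular, $\kappa\to0$ if $W_{js}=1$ or $\ker L=\mathrm{col}(\Lambda)$.*

Under this eigenvalue gap, the irreducible correction comes from changes in the loadings that the factors can absorb on all observed entries but not on the target.

## 5 Efficiency of the All-Purpose Estimator

Let $d=\Lambda(\Lambda^\top\Lambda)^{-1}f$. In our notation, the expansion in the proof of XP's Theorem 2.3 reads
$$\tilde C^{XP}-C^o=\frac1T\sum_t\Big[e_{jt}\sum_l\frac{W_{jt}W_{lt}}{q_{jl}}d_l\Lambda_l^\top F_t+\sum_{i,l}\frac{W_{it}W_{lt}}{q_{il}}a_id_l\,\Lambda_i^\top F_tF_t^\top\Lambda_l\Big]+o_P(\delta_{NT}^{-1/2}). \tag{5}$$
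Let $v_e^{XP}$ and $\kappa^{XP}$ be the variances of the two terms in brackets, averaged over $t$. The first-order variance of their estimator is $V^{XP}=V_F+(v_e^{XP}+\kappa^{XP})/T$, and $\kappa^{XP}$ is their correction.

**Theorem 3.** *In the Gaussian model with the simplex design, Assumptions 1 and 3 hold and $\kappa=\frac{r+1}r\|f\|^2$. The local minimax variance is*
$$V^*=\frac{r(r+1)\sigma^2}N+\frac{r+1}r\cdot\frac{(\sigma^2+1)\|f\|^2}T. \tag{6}$$
*Moreover,*
$$\kappa^{XP}=\frac{r+1}{r-1}\Big(1-\frac2{r^2}\Big)\kappa\qquad\text{and}\qquad V^{XP}\le\frac{r+1}{r-1}V^* .$$

When $N/T\to\infty$, the bound (6) is asymptotically $1+1/\sigma^2$ times the oracle variance. The oracle bound can therefore be too small by an arbitrarily large factor. The irreducible share $\kappa/\kappa^{XP}$ equals $2/3$ for $r=2$, is never below $9/14$, and tends to one as $r$ grows.

**Remark.** XP derive (5) assuming also that $\sqrt N/T\to0$ and that the limit of $\Lambda^\top\Lambda/N$ has distinct eigenvalues. The latter can be arranged by replacing $\lambda_k$ with $G\lambda_k$ for a diagonal $G$ arbitrarily close to $I_r$. This leaves $L$, $a$ and $g$ unchanged, and both variances are continuous in $G$.

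## 6 Sharpness of the Spectral Condition

We now add a small dispersion to the simplex design. Let $\Lambda_i^\varepsilon=\lambda_k+\varepsilon u_i$ for units in group $k$. The $u_i$ are bounded and, within each group, have mean zero and second moment matrix $I_r$. Superscripts $\varepsilon$ refer to this design.

**Theorem 4.** *Consider the Gaussian model with fixed $f\neq0$. Suppose that $\liminf N\varepsilon^2>0$ and $T\varepsilon^2=O(1)$. Then:*

1. *$\ker L^\varepsilon=\mathrm{col}(\Lambda^\varepsilon)$ and $\rho^\varepsilon\asymp\varepsilon^2$.*
2. *$\limsup\kappa^\varepsilon<\frac{r+1}r\|f\|^2$, and $\kappa^\varepsilon\to0$ if $N\varepsilon^2\to\infty$.*
3. *The local minimax variance at $\Lambda^\varepsilon$ is nevertheless (6).*

Hence, for every order of magnitude of an eigenvalue that Assumption 3 excludes, there is a design at which (3) is not attainable in the local minimax sense. When $N/T\to\infty$, formula (3) can reduce to the oracle variance although the whole correction remains.

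## 7 Conclusion

This paper determines the local minimax variance for imputation in Gaussian factor models under pairwise overlap and a spectral condition. A variance correction of the kind found by Xiong and Pelger is unavoidable in some designs, and their estimator can then be nearly optimal. A one-step estimator removes exactly the avoidable part. We have not determined the exact risk for general designs that violate Assumption 3, or the efficiency bounds for non-Gaussian or dependent data.

## Appendix

**Notation.** The constants $c,K>0$ may change between lines. Brackets with two arguments denote the bilinear form of a quadratic form, and $\|\cdot\|_{op}$ is the operator norm. We use $B_t\Lambda=I_r$, $M_t\Lambda=0$, $M_tB_t^\top=0$ and $g^\top\Lambda=0$ throughout.

By Assumption 1 the entries of $B_t$ and $g$ are uniformly $O(1/N)$. Hence
$$\|B_t\|+\|g\|\le\frac K{\sqrt N},\quad J[X]\le\frac{K\|X\|^2}N,\quad J[\iota_ib^\top]\le\frac{K\|b\|^2}{N^2},\quad L_{jj}=q_j+O(N^{-1}).$$

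Every eigenvalue of $L$ is at most $\gamma/N$ or at least $1/(T\gamma)$. Let $X^-$ be the projection of $X$ on the eigenvectors of the first kind, and let $X^+=X-X^-$. Then
$$L[X^-]\le\gamma\|X\|^2/N,\qquad\|X^+\|^2\le T\gamma\,L[X]. \tag{7}$$

### A.1 Auxiliary Lemmas

Assumption 1 holds throughout this subsection. Define
$$R[X]=N^{-2}\|\Lambda^\top X-\mathrm{sym}(\Lambda^\top X)\|^2,\qquad\mathcal A_\tau=\mathcal I_\tau+R.$$

**Lemma 1.** *Uniformly in $0\le\tau\le1$, we have $\mathcal A_\tau[X]\ge c\|X\|^2/N$. The matrix $H_\tau$ is the unique maximizer of $2g^\top Xf-\mathcal A_\tau[X]$, and*
$$\mathcal I_\tau[H_\tau,X]=g^\top Xf\quad\text{for all }X. \tag{8}$$
*Moreover, $\mathcal I_\tau[H_\tau]=\kappa_\tau\le K$, the rows of $LH_\tau/\sigma_\tau^2$ are $O(1/N)$, and the rows of $H_\tau$ are bounded.*

*Proof.* Let $\Gamma=X\Lambda^\top+\Lambda X^\top$. Since $D_tX=D_t\Lambda B_tX+M_tX$,
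$$D_t\Gamma D_t=2D_t\Lambda\,\mathrm{sym}(B_tX)\Lambda^\top D_t+2\,\mathrm{sym}(M_tX\Lambda^\top D_t).$$
Pairwise overlap and $\sigma_\tau^2\le KN$ give
$$q\|\Gamma\|^2\le\frac1T\sum_t\|D_t\Gamma D_t\|^2\le K(N^2J[X]+NL[X])\le KN^2\mathcal I_\tau[X].$$
On the other hand,
$$\|\Gamma\|^2=2\|X\Lambda^\top\|^2+2\,\mathrm{tr}\big((\Lambda^\top X)^2\big)\ge cN\|X\|^2-2N^2R[X].$$
This proves the first claim.

Adding $\Lambda S$ to $X$, with $S$ skew-symmetric, changes neither $\mathcal I_\tau[X]$ nor $g^\top Xf$. The map $S\mapsto\Lambda^\top\Lambda S+S\Lambda^\top\Lambda$ is a bijection of the skew-symmetric matrices, so one such addition makes $R$ zero. The unique maximizer of $2g^\top Xf-\mathcal A_\tau[X]$ therefore has $R=0$ and equals $H_\tau$. Equation (8) is the first-order condition of (2).

Taking $X=H_\tau$ in (8) gives
$$c\|H_\tau\|^2/N\le\mathcal I_\tau[H_\tau]=\kappa_\tau\le K\|H_\tau\|/\sqrt N.$$
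Thus $\|H_\tau\|^2\le KN$ and $\kappa_\tau\le K$. Taking $X=\iota_ib^\top$ shows that the rows of $LH_\tau/\sigma_\tau^2$ are $O(1/N)$. Finally,
$$q_i\iota_i^\top H_\tau=\iota_i^\top LH_\tau+T^{-1}\sum_tW_{it}\Lambda_i^\top B_tH_\tau$$
is bounded. ∎

**Lemma 2.** *Let $k_\tau=\sigma^2L[H_\tau]/\sigma_\tau^4+J[H_\tau]$. Then $\kappa\le k_\tau\le\kappa_\tau$. If $1/T\le\tau\le1$ and $T\tau\gamma\to0$, then $\kappa_\tau-\kappa\to0$.*

*Proof.* The bound $k_\tau\le\kappa_\tau$ follows from $\sigma\le\sigma_\tau$. By (8) and the Cauchy–Schwarz inequality, $\kappa=\mathcal I_\tau[H_\tau,H_0]\le\sqrt{k_\tau\kappa}$.

Put $\beta=T\tau\gamma\ge\gamma$. If $N\tau\le\sqrt\beta$, then $\mathcal I_0\le(1+\sqrt\beta/\sigma^2)\mathcal I_\tau$, and so $\kappa_\tau\le(1+\sqrt\beta/\sigma^2)\kappa$. Otherwise (7) gives $L[H_\tau^-]\le K\gamma$ and $\|H_\tau^+\|^2\le KT\gamma\sigma_\tau^2\le KN\sqrt\beta$. In that case
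$$\kappa_\tau\le2g^\top H_\tau f-J[H_\tau]=2g^\top H_\tau^-f-\mathcal I_0[H_\tau^-]+o(1)\le\kappa+o(1).\qquad∎$$

**Lemma 3.** *Let $\tau\le1$, $T\tau\to\infty$ and $\pi\to0$. Suppose that $\|\Lambda'-\Lambda\|^2=o_P(N\tau)$, and that $\Lambda'_j-\Lambda_j$, $f'-f$ and $\sigma'-\sigma$ are $o_P(1)$. Compute primed objects from $(\Lambda',f',\sigma')$, summing either over all periods or over $\mathcal T_1$. Then the primed version of (8) holds with probability tending to one, $\kappa_\tau'-\kappa_\tau=o_P(1)$, and*
$$\frac1T\sum_t\Big(\frac{\|M_t'H_\tau'-M_tH_\tau\|^2}{\sigma_\tau^2}+\|B_t'H_\tau'-B_tH_\tau\|^2\Big)=o_P(1). \tag{9}$$

*Proof.* We first show that $\mathcal A_\tau'[X]=(1+o_P(1))\mathcal A_\tau[X]$ uniformly in $X$.

**Step 1: Omitted periods.** Period $s$ contributes at most $K\|X\|^2/(NT\tau)$ to $\mathcal I_\tau[X]$. The pilot periods contribute $O_P(\pi)\|X\|^2/N$ to $J[X]$. Both are negligible by Lemma 1.

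It remains to bound $L_0=T^{-1}\sum_{t\in\mathcal T_0}M_t$. The matrix $\mathrm{diag}(q_i)-L$ is positive semidefinite with trace $r$, so $L$ has at most $2r/q$ eigenvalues below $q/2$. Let $(\mu_k,x_k)$ be the orthonormal eigenpairs with $0<\mu_k<q/2$. For $x$ in their span,
$$x^\top L_0x\le\Big(\sum_k\frac{x_k^\top L_0x_k}{\mu_k}\Big)x^\top Lx ,$$
and the sum has expectation at most $2r\pi/q$. Also, $L_0$ vanishes on $\ker L$, and $\|L_0\|_{op}\le|\mathcal T_0|/T$ controls the remaining eigenvectors. Hence $L_0\preceq O_P(\pi)L$.

**Step 2: Perturbed parameters.** Let $\nu=\|\Lambda'-\Lambda\|/\sqrt N=o_P(\sqrt\tau)$. Since $\Sigma_{\Lambda,t}\succeq cI_r$, with probability tending to one we have, for all $t$,
$$\|M_t'-M_t\|_{op}\le K\nu,\qquad\|B_t'-B_t\|\le K\nu/\sqrt N. \tag{10}$$
Replacing $\Lambda$ by $\Lambda'$ thus changes $\mathcal A_\tau[X]^{1/2}$ by at most $K\nu\|X\|/\sqrt{N\tau}$. By Lemma 1 this is $o_P(1)\mathcal A_\tau[X]^{1/2}$. Replacing $\sigma$ by $\sigma'$ changes $\sigma_\tau$ by a factor $1+o_P(1)$.

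**Step 3: Maximizers.** The linear terms of the two programs differ by $o_P(N^{-1/2})\|X\|=o_P(1)\mathcal A_\tau[X]^{1/2}$. Hence their values differ by $o_P(1)$, and their maximizers satisfy $\mathcal A_\tau[H_\tau'-H_\tau]=o_P(1)$. Lemma 1 and (10) then give (9). Since $g'^\top\Lambda'=0$, the argument for (8) also applies to the primed objects. ∎

**Lemma 4.** *Under the conditions of Theorem 2, let $\eta=(\pi T)^{-1/2}$. After multiplying $\tilde\Lambda$ on the right by an orthogonal matrix,*
$$\|\tilde\Lambda-\Lambda\|/\sqrt N+\|\tilde\Lambda_j-\Lambda_j\|=O_P(\eta),\qquad\tilde\sigma^2\xrightarrow{P}\sigma^2 .$$

*Proof.* Each entry of $\Xi=\tilde\Sigma-\Lambda\Lambda^\top-\sigma^2I_N$ has mean $O(1/T)$ and variance $O(\eta^2)$. Since $N\eta\to\infty$, we get $\|\tilde\Sigma-\Lambda\Lambda^\top\|_{op}=O_P(N\eta)$. By Weyl's inequality, $\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top$ has operator norm $O_P(N\eta)$. Its rank is at most $2r$, so its Frobenius norm has the same order.

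Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O\text{ orthogonal}}\|\tilde\Lambda O-\Lambda\|^2\le\frac{\|\tilde\Lambda\tilde\Lambda^\top-\Lambda\Lambda^\top\|^2}{2(\sqrt2-1)\lambda_{\min}(\Lambda^\top\Lambda)} .$$
This gives the first rate. The second follows from row $j$ of
$$\tilde\Lambda(\tilde\Lambda^\top\tilde\Lambda-\sigma^2I_r)=\Lambda\Lambda^\top\tilde\Lambda+\Xi\tilde\Lambda,$$
because $\|\iota_j^\top\Xi\|=O_P(\sqrt N\eta)$.

By (10), $\|\tilde e_t-M_te_t\|\le O_P(\eta)\|Y_t\|$ uniformly in $t$. Also $E\|M_te_t\|^2=\sigma^2(\mathrm{tr}\,D_t-r)$ and $\mathrm{tr}\,D_t\ge cN$. Chebyshev's inequality gives the consistency of $\tilde\sigma^2$. ∎

### A.2 Proof of Theorem 1: Lower Bound

**Step 1: A least favorable direction.** Let $X=H_0+\sigma^2\iota_jf^\top/q_j$. Its rows are bounded. By (1), (8) and Lemma 1,
$$a^\top Xf=v+O(1/N),\qquad\mathcal I_0[X]=v+O(1/N). \tag{11}$$
By (7), $\|M_tH_0\|^2/T\le2L[H_0^-]+2\|H_0^+\|^2/T\le K\gamma$. Hence
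$$\max_t\|M_tX\|^2/T\to0. \tag{12}$$

**Step 2: A submodel.** For fixed $\theta\in\mathbb R$ and $\zeta\in\mathbb R^r$, set
$$\Lambda'=\Lambda+\frac{\theta X}{\sqrt T},\qquad f'=\Big(I_r+\frac{\theta B_sX}{\sqrt T}\Big)^{-1}\Big(f+\sigma(\Lambda^\top D_s\Lambda)^{-1/2}\zeta\Big).$$
This point eventually belongs to $\mathcal N_h$. By (11),
$$\Lambda_j'^\top f'-\Lambda_j^\top f=\frac{\theta v}{\sqrt T}+\sigma\Lambda_j^\top(\Lambda^\top D_s\Lambda)^{-1/2}\zeta+o(T^{-1/2}). \tag{13}$$

**Step 3: Local asymptotic normality.** In period $s$, the mean of the observations changes by
$$\sigma D_s\Lambda(\Lambda^\top D_s\Lambda)^{-1/2}\zeta+\theta M_sXf'/\sqrt T.$$
The norm of the second term tends to zero by (12). Asymptotically, this period is a Gaussian shift in $\zeta$ with information $I_r$.

For $t\ne s$ we work on the observed coordinates. Let
$$\Omega_t=D_t\Lambda\Lambda^\top D_t+\sigma^2I,\qquad\Phi_t=\Omega_t^{-1/2}D_t\Lambda,\qquad\Psi_t=\Omega_t^{-1/2}D_tX=\Phi_tB_tX+M_tX/\sigma .$$
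Under $\Lambda'$, the covariance of $\Omega_t^{-1/2}D_tY_t$ is
$$I+\frac{2\theta}{\sqrt T}\mathrm{sym}(\Psi_t\Phi_t^\top)+\frac{\theta^2}T\Psi_t\Psi_t^\top .$$
We have $\Phi_t^\top M_t=0$ and $\Phi_t^\top\Phi_t=I_r+O(1/N)$. Therefore
$$\tfrac12\|2\,\mathrm{sym}(\Psi_t\Phi_t^\top)\|^2=(1+O(1/N))\big(2\|\mathrm{sym}(B_tX)\|^2+\|M_tX\|^2/\sigma^2\big).$$
Moreover, $T^{-1}\sum_t\|\Psi_t\|^2=O(1)$, and $\max_t\|\Psi_t\|^2/T\to0$ by (12).

Stack the standardized observations for $t\ne s$ into a vector $y$. By these bounds, its covariance is $I+\Gamma$ with $\|\Gamma-\theta\dot\Gamma\|\to0$, where $\|\dot\Gamma\|_{op}\to0$ and $\frac12\|\dot\Gamma\|^2=v+o(1)$. Under $\theta=0$ the vector $y$ is standard normal. Expanding in the eigenvalues of $\Gamma$, the log-likelihood ratio is
$$-\tfrac12\log\det(I+\Gamma)+\tfrac12y^\top\Gamma(I+\Gamma)^{-1}y=\tfrac\theta2\big(y^\top\dot\Gamma y-\mathrm{tr}\,\dot\Gamma\big)-\tfrac12\theta^2v+o_P(1).$$
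By Lyapunov's theorem, the coefficient of $\theta$ is asymptotically normal with variance $v$. It is independent of period $s$. The submodel is thus locally asymptotically normal with information $\mathrm{diag}(v,I_r)$.

**Step 4: The minimax bound.** We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a model is locally asymptotically normal with information $\mathcal J$ and a normalized target has limiting gradient $\dot c$. Then the supremum, over finite sets of local parameters, of the lower limit of the maximal risk is at least $E\ell\big((\dot c^\top\mathcal J^{-1}\dot c)^{1/2}\xi\big)$.

Every subsequence has a further subsequence along which $v$ and the coefficients in (13), divided by $\sqrt{V^*}$, converge. Along it, $\dot c^\top\mathcal J^{-1}\dot c=\lim(v/T+V_F)/V^*=1$. This proves the first claim.

Under $(\Lambda',f')$, (10) and (11) give
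$$C^o=\Lambda_j^\top B_sY_s+\theta v/\sqrt T+o_P(T^{-1/2}).$$
The first term is computed at the center $\Lambda$, so it is a statistic in the submodel. Subtracting it from the estimator and applying the same theorem to the target $\theta v/\sqrt T$ proves the second claim, since $\ell$ is bounded and uniformly continuous. ∎

### A.3 Proof of Theorem 2: Asymptotic Distribution

The estimator is invariant to orthogonal rotations of $\tilde\Lambda$, so we use the rotation in Lemma 4. The tuning conditions imply
$$\eta^2/\tau\to0,\qquad\eta^2/\sqrt\tau+1/N=o(T^{-1/2}). \tag{14}$$
Write $\Delta=\Lambda-\tilde\Lambda$ and $E_t=\tilde B_t\Delta$, so that $\max_t\|E_t\|=O_P(\eta)$. Then
$$\tilde F_t=(I_r+E_t)F_t+\tilde B_te_t,\qquad\tilde e_t=\tilde M_t(\Delta F_t+e_t).$$
The pilot is independent of $e_s$, so $\tilde F_s-f=O_P(\eta+N^{-1/2})$. Lemma 3 therefore applies to $(\tilde\Lambda,\tilde F_s,\tilde\sigma)$. Let $\mathcal G$ be the $\sigma$-field generated by the split and all variables from the periods $\mathcal T_0\cup\{s\}$.

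**Step 1: The conditional mean cancels the pilot error.** For $t\in\mathcal T_1$, the identity $\tilde M_t\tilde B_t^\top=0$ gives
$$E[\tilde e_t\tilde F_t^\top|\mathcal G]=\tilde M_t\Delta(I_r+E_t)^\top,\qquad E[\tilde F_t\tilde F_t^\top|\mathcal G]=(I_r+E_t)(I_r+E_t)^\top+\sigma^2\tilde B_t\tilde B_t^\top .$$
Also $\iota_j^\top\tilde M_t\Delta=W_{jt}(\Delta_j^\top-\tilde\Lambda_j^\top E_t)=O_P(\eta)$. Summed over $\mathcal T_1$ and divided by $T$, the conditional means of the three terms of $\hat\psi_t$ are
$$\frac{\iota_j^\top\tilde L\Delta\tilde F_s}{\tilde q_j}+O_P(\eta^2),\qquad\frac{\tilde L[\tilde H,\Delta]}{\tilde\sigma^2+N\tau}+O_P\Big(\frac{\eta^2}{\sqrt\tau}\Big),\qquad\tilde J[\tilde H,\Delta]+O_P\Big(\eta^2+\frac1N\Big).$$
The middle remainder is at most
$$\frac{\tilde L[\tilde H]^{1/2}\,\|\Delta\|\max_t\|E_t\|}{\tilde\sigma^2+N\tau},$$
and has the stated order because $\tilde L[\tilde H]=O_P(\sigma_\tau^2)$.

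Let $\tilde a=\iota_j-\tilde B_s^\top\tilde\Lambda_j$. The sample versions of (1) and (8), together with (14), give
$$\frac1T\sum_{t\in\mathcal T_1}E[\hat\psi_t|\mathcal G]=\tilde a^\top\Delta\tilde F_s+o_P(T^{-1/2}).$$
The pilot error is
$$C^o-\tilde\Lambda_j^\top\tilde F_s=\tilde a^\top\Delta f+(\Lambda_j^\top B_s-\tilde\Lambda_j^\top\tilde B_s)e_s .$$
The last term is $O_P(\eta/\sqrt N)$ by independence. Since $\tilde a^\top\Delta=O_P(\eta)$ and $2\eta/\sqrt N\le\eta^2+1/N$, the last two displays agree up to $o_P(T^{-1/2})$.

**Step 2: Replacing $\hat\psi_t$ by $\psi_t$.** Let $|\cdot|_4$ be the conditional $L^4$ norm. For $t\in\mathcal T_1$ and any $\mathcal G$-measurable matrix $A$, we have $|Ae_t|_4\le K\|A\|$. Hence $|\tilde F_t-F_t|_4$ and $|\tilde e_{jt}-W_{jt}e_{jt}|_4$ are $o_P(1)$ uniformly in $t$. Furthermore,
$$\tilde H^\top\tilde e_t-H_\tau^\top M_te_t=(\tilde M_t\tilde H)^\top\Delta F_t+(\tilde M_t\tilde H-M_tH_\tau)^\top e_t .$$
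By (9), the average over $t$ of the squared $L^4$ norm of this vector, divided by $\sigma_\tau^4$, is $O_P(\eta^2/\tau)+o_P(1)$. Hölder's inequality and (9) now give
$$\frac1T\sum_{t\in\mathcal T_1}E[(\hat\psi_t-\psi_t)^2|\mathcal G]=o_P(1). \tag{15}$$
The differences $\hat\psi_t-\psi_t$ are conditionally independent, and $E\psi_t=0$. Moreover, $T^{-1}\sum_{t\in\mathcal T_0}\psi_t$ has variance $O(\pi/T)$. Together with Step 1, this proves the expansion in part 1.

**Step 3: Central limit theorem.** The first and third terms of $\psi_t$ are bounded by $K(1+|e_{jt}|\|F_t\|+\|F_t\|^2)$, which has a fixed square-integrable distribution. The second term has variance $\sigma^2w_t$ and fourth moment at most $Kw_t^2$, where $w_t=\|M_tH_\tau\|^2/\sigma_\tau^4$. Here $T^{-1}\sum_tw_t\le K$ and
$$\max_t\frac{w_t}T\le\frac{KN}{T\sigma_\tau^4}\le\frac K{T\tau}\to0.$$
Lindeberg's condition therefore holds.

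The average covariance of the first two terms is $\sigma^2\iota_j^\top LH_\tau f/(q_j\sigma_\tau^2)+o(1)$, which tends to zero by Lemma 1. Both are uncorrelated with the third term. Thus
$$\frac1T\sum_{t\ne s}\mathrm{Var}(\psi_t)=\frac{\sigma^2\|f\|^2}{q_j}+\frac{\sigma^2L[H_\tau]}{\sigma_\tau^4}+\frac1T\sum_{t\ne s}\mathrm{Var}(F_t^\top B_tH_\tau F_t)+o(1). \tag{16}$$
This is bounded away from zero and infinity.

The error $C^o-C=\Lambda_j^\top B_se_s$ is independent of the $\psi_t$. Unless it is zero, it is asymptotically normal after standardization, because each weight is at most $K/\sqrt N$ times the norm of the weight vector.

Lindeberg's condition and (15) show that $T^{-1}\sum_{t\in\mathcal T_1}\hat\psi_t^2$ is consistent for (16). Finally, $\|\tilde B_s^\top\tilde\Lambda_j-B_s^\top\Lambda_j\|=o_P(T^{-1/2})$. This proves part 1.

**Step 4: Efficiency.** The last average in (16) is at most $KJ[H_\tau]$, so Lemma 2 gives part 3. In the Gaussian model, (16) equals $\sigma^2\|f\|^2/q_j+k_\tau+o(1)$. By Lemma 2 this is $v+o(1)$.

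Now take any sequence $(\Lambda',f')\in\mathcal N_h$. It satisfies Assumption 1 with adjusted constants, so part 1 applies along it. Since $\|\Lambda'-\Lambda\|^2\le Nh^2/T=o(N\tau)$, equation (9) gives $k_\tau'-k_\tau\to0$. By (10), $\sqrt{V_F}$ changes by $O(h/\sqrt{NT})=o(T^{-1/2})$. Hence both normalized errors converge to $\mathcal N(0,1)$ along every such sequence. This proves part 2. ∎

### A.4 Proof of Proposition 1 and Corollary 1: Spectral Condition

*Proposition 1.1.* A minimum of two positive numbers is at most their geometric mean, so $\gamma\le\sqrt{N/T}$.

*Proposition 1.2.* Let $x\perp\mathrm{col}(\Lambda)$. In a fully observed period $M_tx=x$, so $qT$ such periods give $x^\top Lx\ge q\|x\|^2$. If $r=1$, Lagrange's identity gives
$$\sum_{i,l}W_{it}W_{lt}(x_i\Lambda_l-x_l\Lambda_i)^2=2\|D_t\Lambda\|^2\|M_tx\|^2 .$$
Averaging over $t$ yields $2q\|\Lambda\|^2\|x\|^2\le2\|\Lambda\|^2x^\top Lx$.

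*Proposition 1.3.* Let $\bar p(u)=Ep(u,Z)$ and $\Sigma(z)=E[p(U,z)\lambda(U)\lambda(U)^\top]$. Define the bounded kernel
$$k(u,u')=\frac{E\big[p(u,Z)p(u',Z)\,\lambda(u)^\top\Sigma(Z)^{-1}\lambda(u')\big]}{\sqrt{\bar p(u)\bar p(u')}},$$
and let $\mathcal K$ be its compact integral operator on $L^2(U)$. With $Q=\mathrm{diag}(q_i)$, write $Q^{-1/2}LQ^{-1/2}=I_N-P$.

Hoeffding's inequality and union bounds apply because $\log N=o(T)$ and $\log T=o(N)$. They show that $q_i$, $q_{il}$ and $\Sigma_{\Lambda,t}$ are uniformly close to their population versions, which gives Assumption 1. They also give $\max_{i\ne l}|NP_{il}-k(U_i,U_l)|=o_P(1)$. The diagonal entries of $P$ are $O(1/N)$.

Theorem 3.1 of Koltchinskii and Giné (2000) states that, for a symmetric square-integrable kernel, the spectrum of the matrix $(k(U_i,U_l)1_{i\ne l}/N)$ converges almost surely to that of $\mathcal K$ in the $\ell_2$ matching distance. Let $m$ be the multiplicity of the eigenvalue $1$ of $\mathcal K$. For $x\in L^2(U)$ put $\phi=\sqrt{\bar p}\,x$ and $\alpha(z)=\Sigma(z)^{-1}E[p(U,z)\lambda(U)x(U)]$. Then
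$$\langle\phi,(I-\mathcal K)\phi\rangle=E\big[p(U,Z)\big(x(U)-\lambda(U)^\top\alpha(Z)\big)^2\big]\ge0. \tag{17}$$
By compactness, all other eigenvalues of $\mathcal K$ are below $1-2c$ for some $c>0$. With probability tending to one, $L$ therefore has at most $m$ eigenvalues below $cq$.

If $\mathcal K\phi=\phi$, then (17) shows that almost surely $x(U_i)=\Lambda_i^\top\alpha(Z_t)$ whenever $W_{it}=1$. Hence $(x(U_i))_i\in\ker L$. By the law of large numbers, a basis of eigenfunctions gives $m$ linearly independent null vectors with probability tending to one. On these events $\dim\ker L=m$ and $\rho\ge cq$.

Finally, suppose that $\lambda(U)$ puts no mass on hyperplanes through the origin, and let $\mathcal K\phi=\phi$. For almost every $z$, we have $x(u)=\lambda(u)^\top\alpha(z)$ almost everywhere on $\{u:p(u,z)>0\}$. Fix one such $z_0$. The set $G=\{u:x(u)=\lambda(u)^\top\alpha(z_0)\}$ has positive probability. Up to null sets, $\{u:p(u,z)>0\}$ is contained in $G$ if $\alpha(z)=\alpha(z_0)$, and is disjoint from $G$ otherwise. Thus types in $G$ are almost never observed together with types outside $G$. Overlap forces $P(U\in G)=1$. So $x$ is linear in $\lambda$, and $m=r$. ∎

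*Corollary 1.* We have $\gamma\le1/(T\rho)\to0$, and $\Pi g=\Pi a$ by (1). Hence $\bar\kappa\le\kappa$. Since $\|(I-\Pi)H_0\|^2\le L[H_0]/\rho=o(N)$,
$$\kappa\le2g^\top H_0f-J[H_0]=2a^\top\Pi H_0f-J[\Pi H_0]+o(1)\le\bar\kappa+o(1).$$
Taking $X$ to be a small multiple of $N\Pi af^\top$ gives $\bar\kappa\ge cN\|\Pi a\|^2$. For the reverse bound we may impose $R[X]=0$, as in Lemma 1. Then $J[X]\ge c\|X\|^2/N$, and so $\bar\kappa\le KN\|\Pi a\|^2$.

If $W_{js}=1$, then $a=M_s\iota_j$ is orthogonal to $\ker L$. If $\ker L=\mathrm{col}(\Lambda)$, the same follows from $a^\top\Lambda=0$. ∎

### A.5 Proof of Theorem 3: Simplex Design

**Step 1: The bound.** The overlap is $r/(r+1)$ within a group and $(r-1)/(r+1)$ across groups. In block $m$,
$$\Sigma_{\Lambda,t}=I_r/r-\lambda_m\lambda_m^\top/(r+1).$$
Thus Assumption 1 holds and $V_F=r(r+1)\sigma^2/N$.

The $r$ observed group loadings are linearly independent, so $M_t$ subtracts the mean within each observed group. Hence $\ker L$ consists of the vectors that are constant on groups, and $\rho=r/(r+1)$. This gives Assumption 3.

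Both $g^\top X$ and $B_tX$ depend only on the group means of $X$. It therefore suffices to take $X=\Lambda A+\mathbf 1b^\top$ in (2). In block $m$ we have $B_t\mathbf 1=-r\lambda_m$, so
$$g^\top Xf=(r+1)b^\top f,\qquad J[X]=2\|\mathrm{sym}(A)\|^2+r(r+1)\|b\|^2 .$$
Maximizing gives $\kappa_\tau=\frac{r+1}r\|f\|^2$ for every $\tau$. Theorems 1 and 2 give (6).

**Step 2: XP's correction.** Put $z_k=\lambda_k^\top f$ and $\omega=(r+1)/(r-1)$. Over group $k$, the entries of $a$ sum to $1$ and those of $d$ sum to $rz_k/(r+1)$. The inverse overlap is $\omega$ across groups and $\omega(1-1/r)$ within a group. Substituting in (5), the second term in block $m$ is $-\omega F_t^\top(S_m-\bar S)F_t$, where
$$S_m=\mathrm{sym}\big(\lambda_m(f-z_m\lambda_m)^\top\big),\qquad\bar S=\frac1{r+1}\sum_mS_m=-\frac1{r+1}\sum_kz_k\lambda_k\lambda_k^\top .$$
We have $2\|S_m\|^2=\|f\|^2-z_m^2$, with average $(1-1/r)\|f\|^2$. Using $\sum_kz_k=0$, we also have $\|\bar S\|^2=(r-1)\|f\|^2/r^3$. Hence
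$$\kappa^{XP}=\omega^2\,\frac{r-1}r\Big(1-\frac2{r^2}\Big)\|f\|^2=\omega\Big(1-\frac2{r^2}\Big)\kappa .$$

**Step 3: XP's error term.** In block $m$ the first term in (5) is $e_{jt}f^\top A_mF_t$. Here $A_0=0$ and, for $m\ne0$,
$$A_m=\frac r{r+1}\sum_{k\ne m}\frac{\lambda_k\lambda_k^\top}{q_{(k)}},$$
where $q_{(k)}$ is the overlap of groups $0$ and $k$. These matrices satisfy $0\preceq A_m\preceq\omega I_r$ and have average $I_r$. Thus $v_e^{XP}\le\omega\sigma^2\|f\|^2$. Comparing each term with (6) gives $V^{XP}\le\omega V^*$. ∎

### A.6 Proof of Theorem 4: Sharpness

*Part 1.* By (10), $x^\top L^\varepsilon x\le K\varepsilon^2\|x\|^2$ on the $(r+1)$-dimensional space of vectors that are constant on groups.

Conversely, take any $x$, and let $\alpha_m=B_t^\varepsilon x$ for $t$ in block $m$. Since $r\ge2$, some group $k$ is observed in both block $0$ and block $m$. Its loadings have second moment matrix $\lambda_k\lambda_k^\top+\varepsilon^2I_r$. Comparing the two regressions on this group gives $N\varepsilon^2\|\alpha_m-\alpha_0\|^2\le Kx^\top L^\varepsilon x$. Every unit is observed in some block, so
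$$\|x-\Lambda^\varepsilon\alpha_0\|^2\le K\varepsilon^{-2}x^\top L^\varepsilon x. \tag{18}$$
The two bounds prove part 1.

*Part 2.* Take $\tau=T^{-1/2}$, so that $N\tau\to\infty$ and $\varepsilon^2=o(\tau)$. Lemma 3 gives $\kappa_\tau^\varepsilon\to\frac{r+1}r\|f\|^2$. Evaluating the program for $\kappa_\tau^\varepsilon$ at $H=H_0^\varepsilon$ gives
$$\kappa^\varepsilon+(\sigma^{-2}-\sigma_\tau^{-2})L^\varepsilon[H]\le\kappa_\tau^\varepsilon .$$
Since $g^\varepsilon$ is orthogonal to $\mathrm{col}(\Lambda^\varepsilon)$, (8) and (18) give $(\kappa^\varepsilon)^2\le KL^\varepsilon[H]/(N\varepsilon^2)$. Therefore
$$\kappa^\varepsilon+cN\varepsilon^2(\kappa^\varepsilon)^2\le\frac{r+1}r\|f\|^2+o(1),$$
which implies both claims.

*Part 3.* Let $\Lambda^0$ be the simplex loadings. Since $\varepsilon=O(T^{-1/2})$, for $h\to\infty$ we eventually have
$$\mathcal N_{h/2}(\Lambda^0,f)\subset\mathcal N_h(\Lambda^\varepsilon,f)\subset\mathcal N_{2h}(\Lambda^0,f).$$
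Theorem 1 on the smaller set gives the lower bound. Theorem 2 on the larger set, with $\tau=T^{-1/2}$ and $\pi=T^{-1/8}$, shows that it is attained. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J., and S. Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* 116, 1746–1763.

Bańbura, M., and M. Modugno (2014). Maximum likelihood estimation of factor models on datasets with arbitrary pattern of missing data. *Journal of Applied Econometrics* 29, 133–160.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bordino, A., T. B. Berrett, and O. Klopp (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

Cahan, E., J. Bai, and S. Ng (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. *Journal of Econometrics* 233, 113–131.

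Chen, Y., J. Fan, C. Ma, and Y. Yan (2019). Inference and uncertainty quantification for noisy matrix completion. *Proceedings of the National Academy of Sciences* 116, 22931–22937.

Jin, S., K. Miao, and L. Su (2021). On factor models with random missing: EM estimation, inference, and cross validation. *Journal of Econometrics* 222, 745–777.

Koltchinskii, V., and E. Giné (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113–167.

Lei, L., and B. Ross (2026). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520, first version 2023.

Su, L., and F. Wang (2025). Inference for large dimensional factor models under general missing data patterns. *Journal of Econometrics* 250.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *International Conference on Machine Learning*; arXiv:1507.03566.

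van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vinci, G. (2024). Linked factor analysis. arXiv:2401.02953.

Xiong, R., and M. Pelger (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *Journal of Econometrics* 233, 271–301; arXiv:1910.08273.

Yan, Y., and M. J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.
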